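# Multi Level Hierarchical Time Minimizing Transportation Problem: $2^{\Theta(k/\varepsilon)}$ Schedules Represent All Others up to a Shortfall of $\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A balanced transportation problem is considered whose links are partitioned into $k$ levels, each with its own bottleneck shipment time. It is proved that every instance has a family of $2^{O(k/\varepsilon)}$ schedules with the following property. For any schedule, some member of the family is no slower in any level and ships the same quantity, less at most a fraction $\varepsilon$ of the total demand. The bound does not depend on the numbers of sources and destinations, the availabilities, the demands or the times. For $k\ge2$ and $\varepsilon\le1/352$ it is best possible up to the constant in the exponent, even for assignment problems. A randomized algorithm finds a family with the same property, larger by a logarithmic factor, from an expected $2^{O(k/\varepsilon)}\log(2mn)$ maximum flow problems on an $m\times n$ instance. For fixed $k$ and $\varepsilon$ and polynomially bounded integer amounts, its expected running time is almost linear.

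**Key Words:** Time minimizing transportation problem, hierarchical optimization, efficient solutions, martingales.

**AMS subject classification:** 90C27, 90C29, 90C08, 68W25.

## 1 Introduction

The time minimizing transportation problem asks for a schedule whose slowest used link is as fast as possible. Its objective is concave, yet it is easy to solve because a single threshold describes the optimum (Hammer (1969), Garfinkel and Rao (1971)).

Sonia and Puri (2004) divided the links into two levels and minimized the sum of the two shipment times. Their method generates the efficient pairs of times, solving auxiliary transportation problems for each pair, and then selects the best. Xie et al. (2017) gave a flow based method for the same problem. With $k$ levels, enumeration of thresholds is polynomial for fixed $k$ (see Gorski et al. (2012)), but the degree of the polynomial grows with $k$. When $k$ is part of the input, the problem is NP-hard (Richey and Punnen (1992)). The basic question behind these methods is how many trade-offs between the levels have to be examined.

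The usual way to shorten the list is to round the times. This gives the approximate Pareto sets of Papadimitriou and Yannakakis (2000), whose size depends on the range of the data. For perfect matchings under a sum of $k$ bottlenecks, Friemel et al. (2026) give an efficient approximation scheme with parameter $k$. In both cases the solution may be slower than the one it replaces.

In the present paper no time is relaxed. Instead, a small part of the goods may stay behind. Let $A$ be the total demand, $|X|$ the quantity shipped by a schedule $X$, and $T_l(X)$ its shipment time in level $l$. A schedule $Y$ **represents** $X$ if

$$T_l(Y)\le T_l(X)\quad(l=1,\dots,k),\qquad |Y|\ge |X|-\varepsilon A .$$

A family is **$\varepsilon$-representative** if every schedule is represented by one of its members. Let $R(k,\varepsilon)$ be the supremum, over all $k$-level instances, of the least size of such a family. It is not evident that $R(2,\varepsilon)$ is finite: lowering one threshold by a single step may stop much of the shipment, and raising another may restore it.

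**Main Theorem.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $0<\varepsilon\le1/352$,*

$$2^{ck/\varepsilon}\le R(k,\varepsilon)\le 2^{Ck/\varepsilon}.$$

*The upper bound holds for all $k\ge 1$ and $0<\varepsilon\le1$.*

Thus one list, of length independent of the network, serves every set of deadlines and every nondecreasing objective of the $k$ times.

For the upper bound, the space of time vectors is cut at random into slabs of geometrically decreasing mass. Each level borrows its shipments from a neighbouring, faster slab. The borrowed shipments come from different schedules and need not fit together, but a martingale argument shows that their average over $S$ cuts fits up to an error $O(k/S)$.

Several ingredients have precedents. Drucker (2013) and Qiao and Valiant (2019) used the bounded variance of a martingale to show that a bounded sequence has similar averages on adjacent windows of random scale. That is a one-dimensional relative of the averaging used here. The lower bound combines the dyadic encoding of thresholds (as in Dwork et al. (2010)) with graphs of lattice translations (as in Fischer et al. (2002)). It was suggested by the fact that $K$ thresholds can be realized by halfspaces with margin of order $1/\log K$ (Forster et al. (2003)).

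Section 2 gives the model and proves the Main Theorem. Section 3 contains the algorithm, Section 4 a numerical illustration and Section 5 concluding remarks.

## 2 Theoretical Development

Let $I$ be a set of $m$ sources, $J$ a set of $n$ destinations, and $V=I\cup J$. Each $v\in V$ has a positive integer amount $c_v$, its availability or demand, and $\sum_Ic_v=\sum_Jc_v=A$. The set of links $E\subseteq I\times J$ is partitioned into levels $L_1,\dots,L_k$, and each link has a nonnegative time.

For a nonnegative vector $X=(x_e)_{e\in E}$, the *load* at $v$ is the sum of $x_e$ over the links at $v$. The vector is a *schedule* if the load at every $v$ is at most $c_v$. Its quantity is $|X|=\sum_e x_e$, and it is *complete* if $|X|=A$. The time $T_l(X)$ is the largest time of a link $e\in L_l$ with $x_e>0$, or zero if there is none. The problem of Sonia and Puri is to minimize $T_1+T_2$ over complete schedules.

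Only the order of the times matters for representation. After replacing positive times by their ranks, it may be assumed that all time vectors lie in the grid $G=\{0,\dots,N-1\}^k$, where $N\le mn+1$. For a real vector $t\ge0$, a link of $L_l$ is *allowed at $t$* if its time is at most $t_l$. Define

$$F(t)=\max\{|X| : X \text{ is a schedule using only links allowed at } t\}.$$

This is a maximum flow problem, and it has an integral optimal solution. The function $F$ is nondecreasing and $F(t)=F(\lfloor t\rfloor)$. By linear programming duality,

$$F(t)=\min\Big\{\sum_{v\in V}c_vz_v:\ z\in[0,1]^V,\ z_i+z_j\ge1 \text{ for all } (i,j) \text{ allowed at } t\Big\}.\tag{2.1}$$

Fix an optimal schedule $X(t)$ and an optimal solution $z(t)$ of (2.1), both depending only on $\lfloor t\rfloor$.

Let $\nu$ be a probability measure on $[0,N)^k$ whose density is constant on each unit cube of the grid. A *box* is a set $Q=\prod_l[p_l,q_l)$, with lower corner $p$ and upper corner $q$. Let $\nu(Q)>0$, and let $(\pi_j)$ be positive probabilities indexed by consecutive integers. To *cut $Q$ along axis $l$ in proportions $(\pi_j)$* is to divide it, up to a null set, into consecutive slabs of measure $\pi_j\nu(Q)$, with $t_l$ increasing in $j$. This is possible because the marginals of $\nu$ have no atoms.

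Two random processes will be used. In each, a point $t$ is drawn from $\nu$, the initial box is $[0,N)^k$, and after every step only the part containing $t$ is retained. The axes are chosen independently of $t$. Hence, given the history of axes and retained slabs, $t$ is distributed as $\nu$ conditioned on the current box.

**Lower process.** At each of $S$ steps, choose an axis uniformly at random and cut along it in proportions $\pi_j=2^{-j}$, $j\ge1$.

The first theorem shows that little is lost by moving $t$ to the lower corner of its final box.

**Theorem 2.1.** *If $p$ is the lower corner of the final box of the lower process, then*

$$\mathbb E\,[F(t)-F(p)]\le 8kA/S .$$

**Proof.** Let $Q_\tau$ be the box after $\tau$ steps. For a box $Q$, let $X_l(Q)$ be the $\nu$-average over $s\in Q$ of the restriction of $X(s)$ to $L_l$.

For each level keep a vector $Y_l$, initially zero. When a step cuts along axis $l$ and retains slab $j\ge2$, replace $Y_l$ by $X_l(\text{slab } j-1)$. In every other case leave $Y_l$ unchanged. Slab $j-1$ lies below all later boxes along axis $l$. Therefore

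$$Y=\frac1S\sum_{\tau=0}^{S-1}\sum_{l=1}^kY_l(\tau)$$

uses only links allowed at $p$. It remains to estimate its loads.

Fix $v\in V$. Let $a_l(\tau)$ and $g_l(\tau)$ be the loads at $v$ of $X_l(Q_\tau)$ and $Y_l(\tau)$, divided by $c_v$. Put

$$a=\sum_la_l,\qquad g=\sum_lg_l,\qquad b_l=g_l-a_l,$$

and let $\Delta$ denote the change in one step. Each $\Delta a_l$ has mean zero given the history and the chosen axis. Also $a_l\ge0$ and $a\le1$. Orthogonality of martingale differences gives

$$\sum_la_l(0)^2+\sum_{\tau,l}\mathbb E(\Delta a_l)^2=\mathbb E\sum_la_l(S)^2\le1.\tag{2.2}$$

Condition on the history and on the next axis being $l$. Write the value of $a_l$ on slab $j$ as $a_l+u_j$. Then $\sum_j2^{-j}u_j=0$, and $\sigma^2=\sum_j2^{-j}u_j^2$ is the conditional mean of $(\Delta a_l)^2$.

The change $\Delta g$ is zero with probability $1/2$, and equals $u_j-b_l$ with probability $2^{-j-1}$ for each $j\ge1$. Hence, conditionally,

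$$\mathbb E\,\Delta g=-b_l/2,\qquad \mathbb E(\Delta g)^2=(b_l^2+\sigma^2)/2.\tag{2.3}$$

The new value of $b_l$ is $b_l-u_1$ if slab 1 is retained, and $u_{j-1}-u_j$ if slab $j\ge2$ is retained. Its conditional mean square is at most

$$\tfrac12\big(\tfrac32b_l^2+3u_1^2\big)+\sum_{j\ge2}2^{-j}\big(2u_{j-1}^2+2u_j^2\big)\le\tfrac34b_l^2+4\sigma^2 .$$

If another axis is chosen, $g_l$ is unchanged, and the mean square of $b_l$ grows by that of $\Delta a_l$. Averaging over the axis and the history,

$$\mathbb E\,b_l(\tau+1)^2\le\Big(1-\frac1{4k}\Big)\mathbb E\,b_l(\tau)^2+4\,\mathbb E(\Delta a_l)^2 .$$

Sum this over $\tau<S$ and $l$. Since $b_l(0)=-a_l(0)$, (2.2) gives $\frac1k\sum_{\tau,l}\mathbb E\,b_l(\tau)^2\le16$. Then (2.2) and (2.3) give

$$\sum_\tau\mathbb E(\Delta g)^2\le(16+1)/2<9 .$$

By (2.3), the mean of $\Delta g$ given the history is $(a-g)/2k$. In particular $\mathbb E\,g(\tau)\le1$ for every $\tau$, by induction. Let $M$ be the sum of $\Delta g-(a-g)/2k$ over all steps. Then $\mathbb EM=0$ and $\mathbb EM^2\le9$, so $\mathbb EM^+\le3/2$. With bars denoting averages over $0\le\tau<S$, the definition of $M$ reads

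$$\bar g=\bar a+\frac{2k}S\big(M-g(S)\big).$$

As $\bar a\le1$ and $g(S)\ge0$, it follows that

$$\mathbb E\,\bar g\ge a(0)-\frac{2k}S,\qquad \mathbb E(\bar g-1)^+\le\frac{3k}S .$$

The load of $Y$ at $v$ is $c_v\bar g$. The first inequality, summed over the sources with weights $c_v$, gives $\mathbb E|Y|\ge\mathbb EF(t)-2kA/S$. The second, summed over $V$, bounds the expected total overload by $6kA/S$. Removing the excess at each overloaded node in turn leaves a schedule that uses only links allowed at $p$. Its expected quantity is at least $\mathbb EF(t)-8kA/S$. □

The algorithm must also certify that it has missed nothing. This requires a corresponding statement for upper corners, and a different process.

**Upper process.** Use the proportions $\pi_j=\frac15(2/3)^{|j|}$, $j\in\mathbb Z$. At each step choose an action uniformly from $\{0,1,\dots,k\}$. Action $l\ge1$ cuts along axis $l$. Action $0$, called a *full step*, cuts the current box along each of the $k$ axes separately and retains the intersection of the $k$ slabs containing $t$. Stop after the $H$-th full step.

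**Theorem 2.2.** *If $q$ is the upper corner of the final box of the upper process, then*

$$\mathbb E\,[F(q)-F(t)]\le4A/H .$$

**Proof.** For the analysis, let the process continue forever. Let $\mathcal G_h$ be the history at the moment when the $h$-th full step has been chosen but not yet performed.

Put $r(j)=\pi_{j-1}/\pi_j\in\{2/3,3/2\}$ and $\psi=r-1$. If $\xi$ has law $\pi$, then for every bounded $f$,

$$\mathbb Ef(\xi+1)=\mathbb E\,r(\xi)f(\xi),\qquad \mathbb E\psi(\xi)=0,\qquad\mathbb E\psi(\xi)^2=1/6.\tag{2.4}$$

Fix a level $l$, and let $\xi_h$ be the index of the slab along axis $l$ that contains $t$ in the $h$-th full step. Given $\mathcal G_h$, it has law $\pi$. Define

$$w_h=1-\frac{\psi(\xi_{h+1})}{r(\xi_h)},\qquad \varphi_h(j)=\mathbb E\,[w_h\,z(t)\mid\mathcal G_h,\ \xi_h=j],\qquad y^l=\frac1H\sum_{h=1}^H\varphi_h(\xi_h+1).$$

Here $w_h\ge1/4$ and $\mathbb E[w_h\mid\mathcal G_{h+1}]=1$. So $\varphi_h(j)$ is a convex combination of vectors $z(s)$ with $s$ in slab $j$. For $h\le H$, every $s$ in slab $\xi_h+1$ has $s_l\ge q_l$. Hence $y^l$ satisfies the constraints of (2.1) for all links of $L_l$ allowed at $q$. The coordinatewise maximum of $y^1,\dots,y^k$ satisfies all the constraints at $q$, and so

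$$F(q)\le\sum_vc_v\max_l y^l_v.\tag{2.5}$$

Fix $v$, and put $x=z_v(t)$ and $m_h=\mathbb E[x\mid\mathcal G_h]$. For a box $Q$, let $\sigma_l^2(Q)$ be the variance of the slab average of $x$ when $Q$ is cut along axis $l$. Let $s_{h,l}$ be the expectation of $\sigma_l^2$ at the box preceding the $h$-th full step.

At any step with current box $Q$, the action is $0$ with probability $1/(k+1)$. At the same step, the increment of the martingale $\mathbb E[x\mid\text{history}]$ has conditional variance at least $\sum_l\sigma_l^2(Q)/(k+1)$, contributed by the other $k$ actions. Summing over all steps,

$$\sum_{h\ge1}\sum_ls_{h,l}\le\operatorname{Var}x\le1/4.\tag{2.6}$$

Fix $l$ again. Put $d_h=\mathbb E[x\,\psi(\xi_h)\mid\mathcal G_h]$ and $u_j=\mathbb E[x\mid\mathcal G_h,\xi_h=j]-m_h$. By (2.4) and the Cauchy–Schwarz inequality, $\mathbb Ed_h^2\le s_{h,l}/6$. Conditioning on $\mathcal G_{h+1}$ shows that

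$$\varphi_h(j)_v-m_h=u_j-\frac{\mathbb E[d_{h+1}\mid\mathcal G_h,\xi_h=j]}{r(j)} .$$

For $e_h=\varphi_h(\xi_h+1)_v-m_h$, the first identity of (2.4) now gives

$$\mathbb E[e_h\mid\mathcal G_h]=d_h-\mathbb E[d_{h+1}\mid\mathcal G_h],\qquad \mathbb Ee_h^2\le3s_{h,l}+3\,\mathbb Ed_{h+1}^2 .$$

Thus $D_h=e_h+d_{h+1}-d_h$ is $\mathcal G_{h+1}$-measurable and has mean zero given $\mathcal G_h$. Moreover,

$$\mathbb ED_h^2\le\mathbb E(e_h+d_{h+1})^2\le6s_{h,l}+\tfrac43s_{h+1,l}.$$

Since $\sum_{h\le H}e_h=\sum_{h\le H}D_h+d_1-d_{H+1}$, orthogonality and the triangle inequality give

$$\mathbb E\Big(\sum_{h\le H}e_h\Big)^2\le\Big(\sqrt{22/3}+2/\sqrt6\Big)^2\sum_hs_{h,l}\le16\sum_hs_{h,l}.$$

The average $\bar m=\frac1H\sum_{h\le H}m_h$ does not depend on $l$, and $y^l_v-\bar m=\frac1H\sum_{h\le H}e_h$. By (2.6), $\sum_l\mathbb E(y_v^l-\bar m)^2\le4/H^2$. Therefore $\mathbb E\max_ly_v^l\le\mathbb Ex+2/H$. Substitution in (2.5), with $\sum_vc_v=2A$, completes the proof. □

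From now on let $0<\varepsilon\le1$ and

$$H=\lceil64/\varepsilon\rceil,\qquad S=2kH,\qquad B=56kH .$$

Call a run of either process *short* if $\sum(1+|j|)\le B$, where the sum is over all slab indices $j$ that it retains. Draw the axes of the lower process and the actions of the upper process in advance. With these fixed, let $P^-$ be the set of final lower corners of the short lower runs. Let $P^+$ be the set of final upper corners of the short upper runs of positive probability. Round all these corners down to integers.

The next theorem shows that these two small sets bracket half of the measure.

**Theorem 2.3.** *The sets $P^-$ and $P^+$ have at most $3^B$ elements each. With probability at least $1/2$ over $t$, the axes and the actions, there are $p\in P^-$ and $q\in P^+$ with*

$$p\le\lfloor t\rfloor\le q,\qquad F(q)-F(p)\le\varepsilon A .$$

**Proof.** A run is determined by its slab indices. Encode an index $j$ by $|j|$ copies of its sign followed by a comma, and pad the whole string with plus signs to length $B$. This maps short runs injectively to strings of length $B$ over three symbols.

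Run both processes with the same $t$, and let $p,q$ be the resulting corners. The differences $F(t)-F(p)$ and $F(q)-F(t)$ are nonnegative. By Theorems 2.1 and 2.2 each has mean at most $\varepsilon A/16$, so each exceeds $\varepsilon A/2$ with probability at most $1/8$.

The mean of $\sum(1+|j|)$ is $3S=6kH$ in the lower process. The upper process retains $2kH$ indices on average, each contributing $17/5$ on average, so there the mean is below $7kH$. Each run therefore fails to be short with probability at most $1/8$. A union bound over these four events proves the claim. □

To pass from half of a measure to all time vectors, the net theorem of Haussler and Welzl (1987) is used. It states that, for a probability measure on a finite set system of VC-dimension at most $d$ and for $0<\gamma\le1/2$, some $O\big((d/\gamma)\log(d/\gamma)\big)$ points meet every set of measure at least $\gamma$.

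**Theorem 2.4.** *For $k\ge1$ and $0<\varepsilon\le1$, every $k$-level instance has an $\varepsilon$-representative family of $2^{O(k/\varepsilon)}$ integral schedules.*

**Proof.** For $u\in G$ let

$$W_u=\{p\in G:\ p\le u,\ F(p)\ge F(u)-\varepsilon A\},$$

and put $\gamma=1/(2\cdot3^B)$. Given any distribution of $u$ on $G$, spread it uniformly over the unit cubes to obtain $\nu$. By Theorem 2.3, some realization of $P^-$ meets $W_u$ with probability at least $1/2$. Hence some single $p$ lies in $W_u$ with probability at least $\gamma$. By the minimax theorem, there is a probability measure on $G$ that gives mass at least $\gamma$ to every $W_u$.

Under the map $p\mapsto(p,-F(p))$, the sets $W_u$ are traces of lower orthants in $\mathbb R^{k+1}$. Their VC-dimension is at most $k+1$, because each point of a shattered set with at least two points must be the unique maximizer of some coordinate. The net theorem gives $2^{O(k/\varepsilon)}$ vectors meeting every $W_u$. If a schedule $X$ has time vector $u$ and $p\in W_u$, then $|X|\le F(u)$, so an integral optimal schedule at $p$ represents $X$. □

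The last theorem of this section shows that the exponent has the right order.

**Theorem 2.5.** *For $k\ge2$ and $0<\varepsilon\le1/352$, there is a $k$-level assignment problem in which at least $2^{k/(3168\varepsilon)}$ schedules are needed to represent the complete schedules.*

**Proof.** Put $d=\lfloor1/(176\varepsilon)\rfloor\ge2$ and $K=2^d$. A two level instance with rational amounts is constructed first.

Let $\mathcal D$ be the set of dyadic intervals of $\{0,\dots,K-1\}$ of lengths $1,2,4,\dots,K/2$. For $x\in\mathbb Z^{\mathcal D}$ put $f_r(x)=\sum_{D\ni r}x_D$, a sum of $d$ terms.

For each odd $s<K$ define $\alpha_s\in\mathbb Z^{\mathcal D}$ as follows. Take the siblings, in the dyadic tree, of the $d$ intervals containing $s$. Give value $+1$ to those to the right of $s$, value $-1$ to those to its left, and value $0$ to all other intervals. The siblings partition the points other than $s$, so

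$$f_r(\alpha_s)=\operatorname{sign}(r-s).\tag{2.7}$$

In particular the vectors $\alpha_s$ are distinct.

Let $w=\lceil\sqrt{12d}\,\rceil\le5\sqrt d$ and $\beta(z)=(w-|z|)^+$. Let $\mu$ be the law on $\mathbb Z^{\mathcal D}$ with independent coordinates, each distributed proportionally to $\beta(z)^2$. Then $f_r$ has mean zero and variance at most $25d^2$, whence

$$\mu\{|f_r|\ge10d\}\le1/4.\tag{2.8}$$

Next, $\sum\beta(z)^2=(2w^3+w)/3$ and $\sum\beta(z)\beta(z+1)=\sum\beta(z)^2-w$. As $\alpha_s$ has $d$ nonzero entries,

$$\sum_x\sqrt{\mu(x)\mu(x+\alpha_s)}\ge\Big(1-\frac3{2w^2}\Big)^d\ge\frac78 .$$

Let $\theta=\sum_x\min\{\mu(x),\mu(x+\alpha_s)\}$. The Cauchy–Schwarz inequality gives $\theta(2-\theta)\ge49/64$, and hence

$$\theta\ge1/2.\tag{2.9}$$

For each $x$ in the support of $\mu$ and each $h=0,\dots,20d$, create a source and a destination, both named $(x,h)$ and both of amount $\mu(x)$. Add a source $S^*$ and a destination $D^*$, each of amount $1/2$. The total demand is $A_0=20d+3/2\le22d$. The links, whenever their ends exist, are as follows.

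| From source | To destination | Level | Time |
|---|---|---|---|
| $(x,h)$ | $(x,h)$ | I | $0$ |
| $S^*$ | $(x,0)$ | I | $0$ |
| $(x,20d)$ | $D^*$ | I | $0$ |
| $(x,h)$, $h$ even | $(x+\alpha_s,h+1)$ | I | $s$ |
| $(x,h)$, $h$ odd | $(x-\alpha_s,h+1)$ | II | $K-s$ |

*Case I: thresholds $(s,K-s)$ with $s$ odd.* By (2.9), choose numbers $0\le\lambda(x)\le\min\{\mu(x),\mu(x+\alpha_s)\}$ with sum $1/2$. Ship $\lambda(x)$ on each link of the chain

$$S^*\to(x,0)\to(x+\alpha_s,1)\to(x,2)\to\cdots\to(x,20d)\to D^* .$$

Send what remains at each source $(x,h)$ to the destination of the same name. This schedule is complete.

*Case II: thresholds $(r,K-r)$ with $r$ even.* An allowed link between layers has $s<r$ in Level I and $s>r$ in Level II. By (2.7), both kinds preserve $f_r(x)-h$.

Let $Z=\{(x,h):f_r(x)-h>-10d\}$. Give $z$ the value $1$ on the destinations in $Z$, the sources outside $Z$, all destinations of layer $0$ and all sources of layer $20d$. Give it the value $0$ elsewhere, including $S^*$ and $D^*$. This $z$ is feasible in (2.1). By (2.8), its value is

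$$20d+1+\mu\{f_r\le-10d\}+\mu\{f_r>10d\}\le A_0-1/4 .$$

Now take $\kappa=\lfloor k/2\rfloor$ disjoint copies of this instance, each with its own two levels. Missing links may be added with time $K+1$ in any level, including the spare level when $k$ is odd. No schedule considered below can use them.

Choosing an odd $s$ in each copy gives $(K/2)^\kappa$ complete schedules by Case I. Suppose $Y$ represents two of them whose choices in some copy are $s<s'$. Its times in that copy are then at most $(s,K-s')\le(s+1,K-s-1)$. By Case II it falls short by at least $1/4$ in that copy.

The total shortfall of $Y$ is at most $22d\kappa\varepsilon\le\kappa/8$, so this happens in at most $\kappa/2$ copies. Hence $Y$ represents at most $(K/2)^{\kappa/2}$ of the chosen schedules, and at least $(K/2)^{\kappa/2}=2^{(d-1)\kappa/2}$ schedules are needed. The stated bound follows from $d-1\ge1/(528\varepsilon)$ and $\kappa\ge k/3$.

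Finally, scale the amounts to integers and split every node into nodes of unit amount that inherit its links. This multiplies $F$ and $A$ by the same factor and gives an assignment problem. □

Theorems 2.4 and 2.5 together prove the Main Theorem.

**Remark 2.1.** It is essential that each link belongs to one level, as in the model of Sonia and Puri. Suppose instead that each link carries a time for both of two criteria. Decompose the links of an $n\times n$ assignment problem into $n$ perfect matchings, and give the links of the $r$-th matching the times $(r,n+1-r)$. A schedule that is no slower than two of these matchings can use no link. So $n$ schedules are needed for every $\varepsilon<1$.

## 3 Algorithm

The two processes depend on $\nu$ but not on the network. They can therefore be run on the time vectors that are still unresolved.

**Step 1** Replace the times by ranks. Set $U=G$ and $\mathcal R=\emptyset$.

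**Step 2** Let $\nu$ be uniform on the unit cubes of the points of $U$. Draw the axes and actions, and list $P^-$ and $P^+$.

**Step 3** At every vector of $P^-\cup P^+$, find $F$ and an integral optimal schedule by a maximum flow computation.

**Step 4** For each $p\in P^-$ and $q\in P^+$ with $p\le q$ and $F(q)-F(p)\le\varepsilon A$, add the schedule found at $p$ to $\mathcal R$. Delete from $U$ all $u$ with $p\le u\le q$.

**Step 5** If $U\ne\emptyset$, return to Step 2. Otherwise output $\mathcal R$.

**Theorem 3.1.** *The output is $\varepsilon$-representative. The expected number of maximum flow computations, and so the expected size of the output, is at most $2^{O(k/\varepsilon)}\log(2mn)$. For fixed $k$ and $\varepsilon$ and polynomially bounded amounts, the expected running time is $(mn)^{1+o(1)}$.*

**Proof.** Let $X$ be a schedule with time vector $u$, and let $(p,q)$ be a pair that deleted $u$. Then $p\le u$ and $F(p)\ge F(q)-\varepsilon A\ge|X|-\varepsilon A$. So the schedule recorded at $p$ represents $X$.

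By Theorem 2.3, each round deletes at least half of $U$ in expectation. The probability that $U$ is nonempty after $r$ rounds is therefore at most $N^k2^{-r}$. Thus $O(k\log 2N)$ rounds are expected, each with at most $2\cdot3^B$ maximum flow computations.

The set $U$ is never listed. After $r$ rounds it is a union of cells of a grid with $O(3^Br)$ breakpoints on each axis, and a short run involves at most $B$ cuts. For fixed $k$ and $\varepsilon$, Steps 2 and 4 can therefore be performed in exact rational arithmetic in time polynomial in $r$ and $\log N$. A maximum flow with $M$ arcs and polynomially bounded integer capacities can be found in time $M^{1+o(1)}$ (Chen et al. (2022); deterministically, van den Brand et al. (2023)). □

**Remark 3.1.** Let $\Phi$ be any nondecreasing function of the original $k$ times, such as their sum, and suppose a complete schedule exists. Among the members of $\mathcal R$ that ship at least $(1-\varepsilon)A$, choose one minimizing $\Phi$. Its value is at most the global minimum of $\Phi$ over complete schedules. The same family serves every $\Phi$.

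## 4 Numerical Illustration

Consider eight separate blocks, each with two sources and two destinations of unit amount, so that $A=16$. In block $r=1,\dots,8$, the two diagonal links are in Level I with time $r$. The other two links are in Level II with time $9-r$. For integer thresholds between $0$ and $8$,

$$F(t_1,t_2)=2\min(8,\,t_1+t_2).$$

There are nine efficient pairs for complete shipment. With $\varepsilon=1/4$, three schedules represent them all.

| Times of the schedule | Quantity | Efficient pairs represented |
|---|---|---|
| (0,6) | 12 | (0,8), (1,7), (2,6) |
| (3,3) | 12 | (3,5), (4,4), (5,3) |
| (6,0) | 12 | (6,2), (7,1), (8,0) |

If Step 2 produces $p=(3,3)$ and $q=(8,8)$, then $F(q)-F(p)=4=\varepsilon A$. Step 4 then resolves 36 of the 81 time vectors from these two flow values.

With more blocks the number of efficient pairs grows without bound, while about $1/\varepsilon$ schedules still represent them. This happens here because $F$ changes gradually. In the instances of Theorem 2.5 it falls and recovers between all consecutive odd thresholds, and exponentially many schedules are required.

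## 5 Concluding Remarks

(a) Once a shortfall of $\varepsilon$ is accepted, the worst case number of essential trade-offs is governed by the ratio $k/\varepsilon$. By Theorem 2.5, a method that builds a representative family from one schedule per auxiliary problem must solve $2^{\Omega(k/\varepsilon)}$ such problems on some instances. The algorithm of Section 3 meets this bound up to the constant in the exponent and one logarithmic factor.

(b) The constants have not been optimized and are too large for direct use. The algorithm has not been implemented. No improvement is claimed for the exact problem, in which all of the goods must be shipped.

(c) Sonia and Puri proposed the assignment and multi-index problems as further cases. The assignment problem is covered by integrality. For the axial problem with $D$ indices and fractional shipments, the proofs of Theorems 2.1 and 2.2 apply with $\sum_vc_v=DA$, and the constants $8$ and $4$ become $2+3D$ and $2D$. This gives representative families of size $2^{O(Dk/\varepsilon)}$. Bulk transportation is not covered, since averaging does not preserve its constraints.
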